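# A SHORT PROOF OF THE REGULARIZATION THEOREM FOR MINIMAX ESTIMATION IN SINGULAR LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear mean-square estimation is studied in a finite-dimensional model with a compact set of feasible second moments and a nonempty closed convex class of unbiased estimators. A theorem of Pankov and Siemenikhin states that the Tikhonov-regularized minimax estimator is obtained from any solution of the regularized dual problem, and that it converges to the minimax estimator of least Euclidean norm. Both assertions are derived here from one three-line lemma, with no appeal to a minimax theorem. The original nondegeneracy assumption is weakened to the existence of a minimax estimator. Under the same assumption, convergence persists if the dual value is computed with an error $o(\varepsilon)$, where $\varepsilon$ is the regularization parameter.

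**Keywords:** minimax estimation, singular models, duality, Tikhonov regularization.

## 1. INTRODUCTION

This paper is concerned with minimax linear estimation when both random and deterministic uncertain quantities are present. The second-moment matrix of the observations may then be singular, and an estimator that is optimal for the least favorable moments need not be minimax. Pankov and Siemenikhin, in the paper cited below as [PS], resolve this difficulty by adding a quadratic penalty to the criterion. Their main result, Theorem 4 of [PS], assumes that at least one feasible second-moment matrix of the observations is nonsingular. Besides a bound on the optimal value, it makes two claims:

1) the regularized minimax estimator is the optimal estimator for any solution of the regularized dual problem;
2) as the penalty vanishes, this estimator tends to the minimax estimator of least norm.

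The second claim is an instance of the selection principle of Tikhonov regularization (Tikhonov and Arsenin, 1977). The first requires a saddle point, and the standard ways of obtaining one fall into two groups:

a) A general minimax theorem is applied. Short proofs of such theorems use separation (Borwein and Zhuang, 1986), connectedness (Komiya, 1988), or the variation of an integral gap function (Nikaidô, 1959; Calder, 2025).

b) The dual solution is varied along a segment (Karlin, 1959; Ekeland and Temam, 1976, Ch. VI). A further argument shows that the optimal response depends continuously on the variation, and unbounded strategy sets are reduced to bounded ones. In robust estimation, the corresponding step is the regularity condition of Verdú and Poor (1984).

The contribution of this paper is the observation that *the two claims have the same proof*. Each reduces in one line to an inequality $f(F_t)+t\,g(F_t)\le tc$ with $f,g\ge0$. For the first claim, this inequality bounds the optimal responses, identifies their limit, and gives the saddle-point property all at once. The Tikhonov limit argument, which is needed anyway for the second claim, therefore replaces the minimax theorem in a) and the continuity and truncation steps in b). Apart from that argument, only finite-dimensional compactness and the uniqueness of the minimizer of a strictly convex function are used.

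The closest earlier argument is b), and the variation along a segment is taken from it. The limit argument is Tikhonov's. What is claimed here is only their merger into one step. No proofs are printed in [PS], and I have not been able to consult those in the related articles (Pankov and Siemenikhin, 2002, 2007). The comparison is therefore with the general arguments above, the books being cited from memory.

## 2. OBSERVATION MODEL WITH MIXED UNCERTAINTY

Throughout, $\|A\|_2=(\operatorname{tr}[AA^\top])^{1/2}$ is the Euclidean norm of a matrix and $\sigma[A]$ is its spectrum. The notation $A>O$ ($A\ge O$) means that $A$ is symmetric and positive definite (semidefinite). A function is *coercive* if its sublevel sets are bounded.

A vector $x\in\mathbb R^m$ is to be estimated from $y\in\mathbb R^n$, where

$$x=\Phi_0\rho_0+\Phi\rho_1,\qquad y=\Psi_0\rho_0+\Psi\rho_1, \tag{1}$$

and the four matrices are known. A distribution of $(\rho_0,\rho_1)$ is feasible if it has finite second moments, $\mathsf E\{\rho_1\}\in\mathcal M$, and $\mathsf{cov}\{\rho_1\}\in\mathcal R$. Here $\mathcal M$ and $\mathcal R$ are nonempty compact sets of vectors and of positive semidefinite matrices, respectively. Hence the convex hull

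$$\mathcal K=\operatorname{co}\{\mu\mu^\top+R:\ \mu\in\mathcal M,\ R\in\mathcal R\}$$

is a compact convex set of positive semidefinite matrices.

Estimates have the form $Fy$, with $F$ in a given set $\mathcal F\subseteq\mathbb R^{m\times n}$. As in [PS], the class of unbiased estimators

$$\mathcal F_0=\{F\in\mathcal F:\ F\Psi_0=\Phi_0\}$$

is always assumed to be nonempty, closed, and convex. It may be unbounded.

If $F\Psi_0\ne\Phi_0$, a suitable deterministic $\rho_0$ makes the mean-square error arbitrarily large. If $F\in\mathcal F_0$, the error equals $J(F,\mathsf E\{\rho_1\rho_1^\top\})$, where

$$J(F,K)=\operatorname{tr}\big[(F\Psi-\Phi)K(F\Psi-\Phi)^\top\big].$$

Every pair in $\mathcal M\times\mathcal R$ is realized by a Gaussian law, and $J$ is linear in $K$. The worst-case error of $F\in\mathcal F_0$ is therefore

$$\overline J(F)=\max_{K\in\mathcal K}J(F,K),$$

which is a continuous convex function of $F$.

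## 3. MINIMAX PROBLEM AND ITS DUAL

**Definition 1.** Put $\hat J=\inf_{F\in\mathcal F_0}\overline J(F)$. The elements of $\widehat{\mathcal F}=\{F\in\mathcal F_0:\overline J(F)=\hat J\}$ are the *minimax* estimators. One of least Euclidean norm among them is called *normal* and is denoted by $\hat F^{(o)}$.

The original and regularized problems can be treated together. For $\varepsilon\ge0$ put

$$J^\varepsilon(F,K)=J(F,K)+\varepsilon\|F\|_2^2,\qquad \overline J^\varepsilon(F)=\max_{K\in\mathcal K}J^\varepsilon(F,K),$$

$$\hat J^\varepsilon=\inf_{F\in\mathcal F_0}\overline J^\varepsilon(F),\qquad \underline J^\varepsilon(K)=\inf_{F\in\mathcal F_0}J^\varepsilon(F,K).$$

**Definition 2.** The *dual problem* is to find

$$\hat K^\varepsilon\in\arg\max_{K\in\mathcal K}\underline J^\varepsilon(K). \tag{2}$$

It has a solution because $\mathcal K$ is compact and $\underline J^\varepsilon$, an infimum of continuous functions, is upper semicontinuous.

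The function $J^\varepsilon$ is nonnegative and affine in $K$. As a function of $F$, it is a polynomial of degree at most two with quadratic part $\operatorname{tr}[F(\Psi K\Psi^\top+\varepsilon I)F^\top]$. Hence, whenever

$$\Psi K\Psi^\top+\varepsilon I>O, \tag{3}$$

the function $J^\varepsilon(\cdot,K)$ is coercive and strictly convex. It then has exactly one minimizer on $\mathcal F_0$, denoted by $F^\varepsilon(K)$. Condition (3) holds automatically for $\varepsilon>0$.

The following lemma is the only auxiliary result.

**Lemma 1.** *Let $f,g:\mathcal F_0\to[0,\infty)$ be continuous, with at least one of them coercive, and let $c\ge0$. Suppose that the points $F_t\in\mathcal F_0$ satisfy*

$$f(F_t)+t\,g(F_t)\le tc,\qquad 0<t\le1. \tag{4}$$

*Then $\{F_t\}$ is bounded, so it has limit points as $t\downarrow0$. Each such point $F$ lies in $\mathcal F_0$ and satisfies $f(F)=0$ and $g(F)\le c$.*

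*Proof.* Both terms on the left of (4) are nonnegative, so $f(F_t)\le tc\le c$ and $g(F_t)\le c$. Coercivity gives boundedness. Since $\mathcal F_0$ is closed and $f,g$ are continuous, the rest follows by passing to the limit. ∎

The first application of the lemma justifies the dual method.

**Theorem 1.** *Let $\varepsilon\ge0$, and let $\hat K$ be a solution of (2) that satisfies (3). Then $F^*=F^\varepsilon(\hat K)$ is the unique minimizer of $\overline J^\varepsilon$ on $\mathcal F_0$, and $\hat J^\varepsilon=\underline J^\varepsilon(\hat K)$.*

*Proof.* Put $c=\underline J^\varepsilon(\hat K)$ and fix $K\in\mathcal K$. For $0<t\le1$, the matrix $K_t=(\hat K+tK)/(1+t)$ belongs to $\mathcal K$, and it satisfies (3) because $\hat K$ does and $K\ge O$. Let $F_t=F^\varepsilon(K_t)$. Since $\hat K$ solves (2),

$$J^\varepsilon(F_t,K_t)=\underline J^\varepsilon(K_t)\le c.$$

Multiplying by $1+t$ and subtracting $c$ gives

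$$\big[J^\varepsilon(F_t,\hat K)-c\big]+t\,J^\varepsilon(F_t,K)\le tc. \tag{5}$$

This is (4) with $f=J^\varepsilon(\cdot,\hat K)-c$ and $g=J^\varepsilon(\cdot,K)$. On $\mathcal F_0$, the function $f$ is nonnegative and coercive, and it vanishes only at $F^*$. Lemma 1 therefore gives $J^\varepsilon(F^*,K)\le c$.

As $K$ was arbitrary, $\overline J^\varepsilon(F^*)=c$. Every other $F\in\mathcal F_0$ has $\overline J^\varepsilon(F)\ge J^\varepsilon(F,\hat K)>c$. ∎

In (5), the error under a competing matrix $K$ plays the part of a Tikhonov penalty.

## 4. REGULARIZATION OF SINGULAR MODELS

The hypothesis used in [PS] is

$$\Psi K_0\Psi^\top>O\quad\text{for some }K_0\in\mathcal K. \tag{6}$$

It implies $\widehat{\mathcal F}\ne\varnothing$, because the continuous function $\overline J\ge J(\cdot,K_0)$ is then coercive.

The second application of Lemma 1 completes the proof of the main result, Theorem 4 of [PS].

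**Theorem 2.** *Suppose that (6) holds or, more generally, that $\widehat{\mathcal F}\ne\varnothing$. Then the normal minimax estimator $\hat F^{(o)}$ exists and is unique. Moreover:*

1) *for every $\varepsilon>0$, the function $\overline J^\varepsilon$ has a unique minimizer $\hat F^\varepsilon$ on $\mathcal F_0$, and*
$$\{\hat F^\varepsilon\}=\arg\min_{F\in\mathcal F_0}J^\varepsilon(F,\hat K^\varepsilon)$$
*for every solution $\hat K^\varepsilon$ of (2);*

2) *$\|\hat F^\varepsilon-\hat F^{(o)}\|_2\to0$ as $\varepsilon\downarrow0$;*

3) *$\hat J\le\hat J^\varepsilon\le\hat J+\varepsilon\|\hat F^{(o)}\|_2^2$ for every $\varepsilon>0$.*

*Proof.* The set $\widehat{\mathcal F}$ is nonempty, closed, and convex, so it has exactly one point of least Euclidean norm. Assertion 1) is Theorem 1 with $\varepsilon>0$. Comparing the values of $\overline J^\varepsilon$ at $\hat F^\varepsilon$ and $\hat F^{(o)}$ gives

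$$\hat J\le\overline J(\hat F^\varepsilon)+\varepsilon\|\hat F^\varepsilon\|_2^2=\hat J^\varepsilon\le\hat J+\varepsilon\|\hat F^{(o)}\|_2^2, \tag{7}$$

which proves 3).

After $\hat J$ is subtracted, (7) yields (4) with

$$t=\varepsilon,\qquad F_t=\hat F^\varepsilon,\qquad f=\overline J-\hat J,\qquad g=\|\cdot\|_2^2,\qquad c=\|\hat F^{(o)}\|_2^2.$$

By Lemma 1, the family $\{\hat F^\varepsilon\}_{0<\varepsilon\le1}$ is bounded, and each of its limit points as $\varepsilon\downarrow0$ is a minimax estimator of norm at most $\|\hat F^{(o)}\|_2$. The only such estimator is $\hat F^{(o)}$, which proves 2). ∎

In [PS], the norm in assertion 3) is printed without its subscript, which in the notation of that paper would mean the spectral norm. The Euclidean norm must be intended. Indeed, (7) gives

$$\|\hat F^\varepsilon\|_2^2\le(\hat J^\varepsilon-\hat J)/\varepsilon\le\|\hat F^{(o)}\|_2^2,$$

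so by 2) no smaller constant is possible. Example 5.2 gives an explicit case.

The proof of the main theorem is now complete. The accompanying Theorems 1, 2, and 5 of [PS] were not used in it, and they follow with little further work. The first of them is the next corollary.

**Corollary 1.** *Assume (6). Then $\widehat{\mathcal F}$ is nonempty, convex, and compact, it has a unique normal element, and*

$$\|\hat F\|_2^2\le\frac{\big(\sqrt{\operatorname{tr}[\Phi K_0\Phi^\top]}+\sqrt{\hat J}\big)^2}{\min\sigma[\Psi K_0\Psi^\top]}\qquad\forall\,\hat F\in\widehat{\mathcal F}, \tag{8}$$

$$\hat J=\max_{K\in\mathcal K}\,\inf_{F\in\mathcal F_0}J(F,K). \tag{9}$$

*If $\Psi K\Psi^\top>O$ for all $K\in\mathcal K$, then $\widehat{\mathcal F}=\{F^0(\hat K)\}$ for every maximizer $\hat K$ in (9).*

*Proof.* For $\hat F\in\widehat{\mathcal F}$, we have $\|(\hat F\Psi-\Phi)K_0^{1/2}\|_2^2=J(\hat F,K_0)\le\hat J$. By the triangle inequality,

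$$\sqrt{\min\sigma[\Psi K_0\Psi^\top]}\;\|\hat F\|_2\le\|\hat F\Psi K_0^{1/2}\|_2\le\|\Phi K_0^{1/2}\|_2+\sqrt{\hat J}.$$

This is (8). Together with the first sentence of the proof of Theorem 2, it gives the stated properties of $\widehat{\mathcal F}$.

By Theorem 1, for all $\varepsilon>0$ and $F\in\mathcal F_0$,

$$\hat J\le\hat J^\varepsilon=\underline J^\varepsilon(\hat K^\varepsilon)\le J(F,\hat K^\varepsilon)+\varepsilon\|F\|_2^2.$$

Let $\hat K\in\mathcal K$ be a limit point of $\hat K^\varepsilon$ as $\varepsilon\downarrow0$. Passing to the limit for each fixed $F$ gives $\hat J\le\underline J^0(\hat K)$. Since $J(\cdot,K)\le\overline J$, we also have $\underline J^0(K)\le\hat J$ for every $K\in\mathcal K$, and (9) follows. The last assertion is Theorem 1 with $\varepsilon=0$. ∎

The next result allows the dual problem to be solved approximately. It rests on the standard quadratic growth estimate at a constrained minimum.

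**Theorem 3.**

1) *Let $\varepsilon\ge0$ and $K\in\mathcal K$ be such that $\lambda=\min\sigma[\Psi K\Psi^\top]+\varepsilon>0$. If $G$ minimizes $\overline J^\varepsilon$ on $\mathcal F_0$, then*
$$\lambda\,\|F^\varepsilon(K)-G\|_2^2\le\hat J^\varepsilon-\underline J^\varepsilon(K). \tag{10}$$

2) *Suppose that $\widehat{\mathcal F}\ne\varnothing$. Let $0<\varepsilon_\nu\to0$ and $K_\nu\in\mathcal K$, and put $F_\nu=F^{\varepsilon_\nu}(K_\nu)$ and $\delta_\nu=\hat J^{\varepsilon_\nu}-\underline J^{\varepsilon_\nu}(K_\nu)$. If $\delta_\nu/\varepsilon_\nu\to0$, then $F_\nu\to\hat F^{(o)}$ and $\overline J(F_\nu)\to\hat J$.*

*Proof.* Put $H=G-F^\varepsilon(K)$. Then

$$J^\varepsilon(F^\varepsilon(K)+sH,K)=\underline J^\varepsilon(K)+as+bs^2$$

for some $a$ and some $b\ge\lambda\|H\|_2^2$. Since $\mathcal F_0$ is convex, the minimum over $s\in[0,1]$ is attained at $s=0$, so $a\ge0$. At $s=1$ the left side is $J^\varepsilon(G,K)\le\hat J^\varepsilon$. This proves (10).

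In the setting of 2), inequality (10) gives $\|F_\nu-\hat F^{\varepsilon_\nu}\|_2^2\le\delta_\nu/\varepsilon_\nu\to0$. It remains to apply Theorem 2 and the continuity of $\overline J$. ∎

With $\varepsilon=0$, inequality (10) yields Theorem 2 of [PS]. Assertion 2) contains both parts of Theorem 5 of [PS], which require $\delta_\nu=O(\varepsilon_\nu^3)$ and $\delta_\nu=o(\varepsilon_\nu^3)$, respectively.

## 5. TWO PARTICULAR CASES

**Example 5.1.** (*Sharpness of the tolerance $o(\varepsilon)$*). Let $x=y=\rho_1$ be scalar, with $\mathcal M=\{0\}$, $\mathcal R=[0,1]$, and $\mathcal F=\mathbb R$. Then (6) holds, $J(F,K)=K(F-1)^2$, and $\widehat{\mathcal F}=\{1\}$. Without regularization, $K=0$ is a dual solution for which every $F$ is optimal. Thus (3) cannot simply be omitted from Theorem 1.

For $\varepsilon>0$,

$$F^\varepsilon(K)=\frac K{K+\varepsilon},\qquad \underline J^\varepsilon(K)=\frac{K\varepsilon}{K+\varepsilon},\qquad \hat J^\varepsilon=\frac\varepsilon{1+\varepsilon}.$$

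Fix $r>0$ and take $K_\nu=r\varepsilon_\nu$ for large $\nu$. Then $\delta_\nu/\varepsilon_\nu\to1/(1+r)$, while $F_\nu=r/(1+r)$ stays away from $\widehat{\mathcal F}$. Since $r$ is arbitrary, no condition $\delta_\nu\le C\varepsilon_\nu$ with a fixed $C>0$ can replace $\delta_\nu/\varepsilon_\nu\to0$ in Theorem 3.

**Example 5.2.** (*The norm in the value bound*). Let $x=\rho_0\in\mathbb R^2$ and $y=\rho_0+\rho_1$, with $\mathcal M=\{0\}$, $\mathcal R=\{I\}$, and $\mathcal F=\mathbb R^{2\times2}$. Then (6) holds, $\mathcal F_0=\{I\}$, and $\hat J^\varepsilon=\hat J+2\varepsilon$. The upper bound in assertion 3) of Theorem 2 is attained, and it would be false with the spectral norm.

## REFERENCES

[PS] Pankov, A.R. and K.V. Siemenikhin. *Minimax parameter estimation for singular linear multivariate models with mixed uncertainty.*

Borwein, J.M. and D. Zhuang (1986). On Fan's minimax theorem. *Math. Programming*, **34**, 232–234.

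Calder, J. (2025). An elementary proof of a minimax theorem. arXiv:2511.19416.

Ekeland, I. and R. Temam (1976). *Convex Analysis and Variational Problems.* North-Holland, Amsterdam.

Karlin, S. (1959). *Mathematical Methods and Theory in Games, Programming, and Economics*, Vol. I. Addison-Wesley, Reading.

Komiya, H. (1988). Elementary proof for Sion's minimax theorem. *Kodai Math. J.*, **11**, 5–7.

Nikaidô, H. (1959). On a method of proof for the minimax theorem. *Proc. Amer. Math. Soc.*, **10**, 205–212.

Pankov, A.R. and K.V. Siemenikhin (2002). Minimax estimation in singular uncertain stochastic models. *Automation and Remote Control*, **63**(9), 1410–1425.

Pankov, A.R. and K.V. Siemenikhin (2007). Minimax estimation for singular linear multivariate models with mixed uncertainty. *J. Multivariate Anal.*, **98**, 145–176.

Tikhonov, A.N. and V.Ya. Arsenin (1977). *Solutions of Ill-Posed Problems.* Wiley, New York.

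Verdú, S. and H.V. Poor (1984). On minimax robustness: a general approach and applications. *IEEE Trans. Inform. Theory*, **30**(2), 328–340.
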